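# A Square-Root Threshold for Defense against Observation Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial Reinforcement Learning (RL), optimal defenses against state, action and reward attacks can be computed efficiently, but observation attacks make the problem intractable. We determine how rare observation attacks must be for efficient defense to return. Suppose the attacker can falsify each of $H$ observations with probability $p$, and the victim must match the optimal value against a slightly larger rate. The critical rate is $H^{-1/2}$. For $p=O(H^{-1/2})$, we compute such a defense in polynomial time against observation attacks alone, and in quasi-polynomial time against all four attack surfaces together. For $p=H^{-1/2+o(1)}$, the problem is PSPACE-hard under quasi-polynomial reductions, even if the benchmark rate is larger by an almost polynomial factor. It is equally hard to tell whether an environment can be defended when 49% of observations are exposed, or cannot be defended when a vanishing fraction are.

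## 1 Introduction

An RL agent acts on what it perceives, so an attacker who reaches its sensors can steer it. McMahan, Wu, Zhu and Xie (2024) place this threat in a common framework with attacks on states, actions and rewards. Against an adversarial attacker, their optimal defense is the history-dependent policy with the best worst-case value. In fully observable environments, they compute it efficiently when perceived-state attacks are excluded, and prove NP-hardness otherwise.

Their hard attacker overwrites every observation, which turns the environment into an arbitrary POMDP. They conclude that the victim should work to limit what the attacker can do. This raises a quantitative question: *how much limitation is enough?*

We suppose that each observation is exposed to the attacker with probability $p$. When $p\ll 1/H$, most episodes contain no false observation, and the victim can ignore the threat. At larger rates, a single false observation can ruin a trusting victim. Still, one might expect tractability for all $p<1/2$, since random noise at such rates permits quasi-polynomial planning (Golowich, Moitra and Rohatgi 2022). We show that the boundary lies strictly between these rates.

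**Our Contributions.** Let $V_q^*$ be the optimal defense value at rate $q$. We seek a policy that earns $V_q^*-\epsilon$ against every attack of rate $p\le q$. Fix $\epsilon,\eta>0$.

1. For $p=O(H^{-1/2})$ and $q=(1+\eta)p$, such a policy is computable in quasi-polynomial time, even when the attacker also uses state, action and reward attacks at every step (Theorem 1).
2. With perceived-state attacks alone, it is computable in polynomial time (Theorem 2). Neither result assumes anything about the dynamics or about which false states are feasible.
3. At rates $H^{-1/2+o(1)}$, distinguishing $V_q^*\ge0.99$ from $V_p^*\le0.01$ is PSPACE-hard under quasi-polynomial reductions, even when $q/p$ is almost polynomial. The same holds for $q=0.49$ and $p=o(1)$ (Theorem 3).

The threshold has a simple meaning: $H^{-1/2}$ is the rate at which two consecutive observations begin to be exposed. Against isolated lies, a victim can safely forget its past. With two lies in a row, an attacker can force it to maintain a long secret-free record that the environment itself is too small to store.

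### 1.1 Related Work

Zhang et al. (2020) introduced the state-adversarial MDP. Kaplowitz et al. (2026) give an algorithm for approximate history-dependent equilibria in that model. Kraske et al. (2026) compute how much observation perturbation a given POMDP policy tolerates. We know of no earlier polynomial-time guarantee against the history-dependent benchmark for arbitrary dynamics and perturbation sets with a growing number of false observations.

General POMDP planning is PSPACE-hard (Papadimitriou and Tsitsiklis 1987), by a reduction that hides the state for many steps. In our model, a fixed Markovian attack of rate $p<1/2$ produces a $(1-2p)$-observable POMDP, to which the algorithm of Golowich et al. applies. Theorem 3 shows that their guarantee has no adversarial counterpart, even with a much weaker benchmark, unless PSPACE is in quasi-polynomial time.

Our algorithm combines known parts. These are point-based value iteration (Pineau, Gordon and Thrun 2003), value vectors for one-sided games (Horák et al. 2023), and the sequence form (Koller, Megiddo and von Stengel 1994). The new part is the switching argument that bounds its error. Comparing against a handicapped optimum is resource augmentation (Sleator and Tarjan 1985), and the rate model is a sequential form of Huber's (1964) contamination.

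Our reduction restricts a low-degree extension to random subspaces (Beaver and Feigenbaum 1990) and checks a claimed polynomial at a random point (Lund et al. 1992). It keeps one evaluation in small memory, as in streaming proofs (Cormode, Thaler and Yi 2011). Limiting how answers depend on other questions recalls no-signaling proofs (Kalai, Raz and Rothblum 2014). The new part is a trap through which a rare attacker enforces such a limit.

## 2 Attack Rates

**Interaction.** The environment has finite state and action sets $\mathcal S,\mathcal A$ and horizon $H$. Each state has a set $\mathcal B(s)\subseteq\mathcal S$ of feasible perceived states, with $s\in\mathcal B(s)$. Step $h$ proceeds as follows.

1. The step is *exposed* with probability $p$, independently of the past. If it is exposed, the attacker chooses $o_h\in\mathcal B(s_h)$. Otherwise $o_h=s_h$.
2. The victim sees $o_h$ and chooses $a_h$.
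3. The attacker chooses $(r_h,\rho)$ from a polytope $\mathcal U_h(s_h,a_h)\subseteq\mathbb R_{\ge0}\times\Delta(\mathcal S)$. The victim earns $r_h$, and $s_{h+1}\sim\rho$.

The attacker sees the whole past. The victim sees only its observations and actions, and does not know which steps were exposed. A dummy step $0$, with one state and one action, generates $s_1$. Rewards sum to at most $1$ along every feasible trajectory from any step and state. The model is known, its numbers are rational, and each polytope is given by a linear program. We write $N=|\mathcal S||\mathcal A|H$.

**Attack Surfaces.** With perceived-state attacks alone, each $\mathcal U_h(s,a)$ is a single point. The action, reward and state attacks of McMahan et al. are consecutive attacker moves between $a_h$ and the next observation. Suppose rewards have finite support and the feasible sets of these moves do not depend on $o_h$. Then their occupancy measures define $\mathcal U_h(s,a)$. To let the victim see its reward, append the reward to the next state as a coordinate that $\mathcal B$ preserves.

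Exposure also fits their framework. Let the sensor return $\bot$ with probability $p$ and the true state otherwise, and allow only $\bot$ to be replaced.

**Victim's Goal.** Let $V_p(\pi)$ be the least expected reward of $\pi$ over attacks of rate $p$. Let $V_p^*$ be its maximum over randomized history-dependent policies. Both are nonincreasing in $p$.

**Definition 1 (Defense with Slack).** For $p\le q$, a *$(p,q,\epsilon)$-defense* is a policy $\pi$ with $V_p(\pi)\ge V_q^*-\epsilon$.

**Optimal Attacks.** A *policy from step $h$* starts just after $o_h$ is shown. Its *guarantee* is the vector $\beta\in[0,1]^{\mathcal S}$ of its worst-case values from each true state $s_h$. A *plan* $\boldsymbol\beta=(\beta_o)_{o\in\mathcal S}$ assigns a vector to each observation. Define

$$
D_{\boldsymbol\beta}(s)=\beta_s(s)-\min_{o\in\mathcal B(s)}\beta_o(s),\qquad
\Phi_p\boldsymbol\beta(s)=\beta_s(s)-pD_{\boldsymbol\beta}(s),
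$$

$$
\Psi^p_{h,s,a}(\boldsymbol\beta)=\min_{(r,\rho)\in\mathcal U_h(s,a)}\ r+\langle\rho,\Phi_p\boldsymbol\beta\rangle .
$$

Thus $D_{\boldsymbol\beta}(s)\ge0$ is the damage of the best lie at $s$. Let $\beta^a_o$ be the guarantee of the continuation of $\pi$ after action $a$ and observation $o$. The attacker's Bellman equation is

$$
\beta(s)=\sum_a\pi(a)\,\Psi^p_{h,s,a}(\boldsymbol\beta^a), \tag{1}
$$

with zero guarantees at step $H+1$. Both $\Phi_p$ and $\Psi^p$ are nondecreasing in the plan, are nonincreasing in $p$, and commute with adding a constant.

## 3 Efficient Defense

Solving (1) exactly requires a tree of depth $H$. We use shallow trees whose branches end by handing control to a policy computed earlier.

**Definition 2 (Lookahead Game).** Given finite sets $\Gamma_j\subseteq[0,1]^{\mathcal S}$ for $j>h$, the game $G_h$ is the rate-$p$ interaction from step $h$ with one extra option. After seeing $o_j$, for $j>h$, the victim may *stop*, name some $\gamma\in\Gamma_j$, and collect $\gamma(s_j)$. It must stop by step $\min\{h+K,H+1\}$. Let $C_h$ be the set of vectors in $[0,1]^{\mathcal S}$ that are dominated by the guarantee of some strategy in $G_h$.

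**Algorithm 1 (depth $K$, precision $\tau$).** Set $C_{H+1}=\Gamma_{H+1}=\{0\}$. For $h=H,\dots,1$:

1. For every state $s$ and action $a$ of step $h-1$, compute a *restart plan*
$$\boldsymbol\gamma^{h,s,a}\in\arg\max\{\Psi^p_{h-1,s,a}(\boldsymbol\gamma):\gamma_o\in C_h\text{ for all }o\}.$$
2. Let $\Gamma_h$ consist of $0$ and all vectors in these plans, rounded down to multiples of $\tau$. Store with each vector a strategy of $G_h$ that guarantees it.

The defense starts with the restart plan for step $1$. Whenever its current strategy names a vector, it continues with the strategy stored for that vector.

**Proposition 1.** *Algorithm 1 takes time $(|\mathcal S||\mathcal A|)^{O(K)}$ times a polynomial in the input length. The value at rate $p$ of its defense is at least the objective value of the restart plan for step $1$.*

**Restart Subtlety.** A restart plan assumes that the previous observation was true. That assumption fails with probability up to $p$, so a careless restart can cost order $p$. We reduce the cost to order $p^2$ by deciding one observation later, with probability roughly proportional to the posterior that the assumption holds.

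In the next lemma, $f$ is the mass of current states reached after a true observation, and $\lambda$ is the mass reached after a false one. We write $|f|$ for total mass.

**Lemma 1 (Switching).** *Let $p\le1/2$, $\alpha\in[0,1]$ and $f,\lambda\in\mathbb R_{\ge0}^{\mathcal S}$. Let the plan $\boldsymbol\beta$ have entries at most $1$, and let $\boldsymbol\gamma$ have entries in $[0,1]$. With $0/0=0$, put*

$$
\sigma(o)=\frac{\alpha f(o)}{f(o)+\lambda(o)}\times
\begin{cases}1&\text{if }\gamma_o(o)\ge\beta_o(o),\\ \frac{1-2p}{1-p}&\text{otherwise,}\end{cases}
$$

*and $\zeta_o=(1-\sigma(o))\beta_o+\sigma(o)\gamma_o$. Then*

$$
\langle f+\lambda,\Phi_p\boldsymbol\zeta-\Phi_p\boldsymbol\beta\rangle
\ge \alpha(1-p)\langle f,\Phi_p\boldsymbol\gamma-\Phi_p\boldsymbol\beta\rangle
-\alpha p\langle f,D_{\boldsymbol\beta}\rangle-\alpha p^2|f|-\alpha p|\lambda|. \tag{2}
$$

The first term compares the plans when the restart assumption holds. The second is damage that a slightly stronger attacker could have caused anyway, so the slack pays for it. The last two are of order $p^2$, because $\lambda$ has total mass at most $p$. The posterior depends on the attack, and the minimax theorem removes this dependence.

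**Theorem 1 (All Surfaces).** *Let $0<p\le1/4$ and $\epsilon,\eta\in(0,1)$. Algorithm 1 computes a $(p,(1+\eta)p,\epsilon)$-defense with*

$$K=O\!\left(\Big(\frac1\eta+\frac{p^2H}{\epsilon}\Big)\log\frac{2H}{\epsilon}\right).$$

*For fixed $\epsilon,\eta$, this takes quasi-polynomial time whenever $p\le\operatorname{polylog}(N)/\sqrt H$.*

**Theorem 2 (Perceived-State Attacks).** *If, in addition, each $\mathcal U_h(s,a)$ is a single point, then*

$$K=O\!\left(\frac1\eta\Big(1+\frac{p^2H}{\epsilon}\Big)\right)$$

*suffices. For fixed $\epsilon,\eta$, this takes polynomial time whenever $p=O(1/\sqrt H)$.*

The slack is harmless at most rates. Since $V_p^*$ is monotone and lies in $[0,1]$, it drops by more than $\epsilon$ at fewer than $1/\epsilon$ steps of any sequence of rates $p(1+\eta)^i$. There is also a bound at every rate.

**Proposition 2.** *For $p\le1/4$ and $\eta\le1$, we have $V_p^*-V^*_{(1+\eta)p}\le\eta\sqrt{pH}$. Hence, when $pH=O(1)$, Theorem 2 gives a polynomial-time additive approximation scheme with no slack.*

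## 4 Limits of Defense

Just above the threshold, even very large slack does not help.

**Theorem 3.** *Fix $c\in(0,1/2)$. With perceived-state attacks alone, distinguishing $V_q^*\ge0.99$ from $V_p^*\le0.01$ is PSPACE-hard under deterministic quasi-polynomial-time reductions in each of these regimes:*

*(a) $2^{(\log N)^{1-c}}\,p\le q\le H^{-1/2+c}$;*

*(b) $q\in(0,1/2)$ is any fixed constant and $p\le2^{-(\log N)^{1-c}}$.*

*Moreover, suppose a randomized algorithm reads an instance and plays a $(p,q,0.9)$-defense in total time $2^{\operatorname{polylog}N}$, in either regime. Then PSPACE has bounded-error quasi-polynomial-time algorithms.*

**Source Problem.** We are given a 3-CNF formula whose variables $x_1,\dots,x_n$ are set in order. Each is designated to be set by a prover or by a public fair coin. In a *yes* instance, the prover can satisfy the formula with probability $1$. In a *no* instance, it succeeds with probability at most $1/2$.

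This problem is PSPACE-hard. Every PSPACE language has a public-coin interactive proof with perfect completeness (Shamir 1992). Append the wires of the verifier's circuit to the transcript as prover variables, and express its gates and acceptance by clauses.

**Encoded Memory.** Let $T$ be the number of variables plus clauses, and let $m=\lceil\log_2T\rceil$. Let $\mathbb F$ be a prime field, chosen later. Give the variables distinct addresses in $\{0,1\}^m\subseteq\mathbb F^m$. Let $\chi_t$ be the multilinear indicator of the address of $x_t$, with $\chi_t=0$ for $t>n$. The polynomial $X_t=\sum_{i\le t}x_i\chi_i$ records the assignment so far. The environment will store only one claimed value of it.

For $n<t\le T$, let $E_t$ be the set of addresses in clause $t-n$. For other $t$, let $E_t=\emptyset$. Let $\Pi_t(u,u')$ be the affine span of $E_t\cup\{u,u'\}$, and let $\kappa_t$ be its law for independent uniform $u,u'\in\mathbb F^m$.

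An *answer* is a pair $(\Pi,g)$, where $\Pi$ is an affine subspace of dimension at most $4$ and $g:\Pi\to\mathbb F$ is a polynomial function of degree at most $m$. Each $\Pi$ carries at most $G=|\mathbb F|^{(m+1)^4}$ such functions. Give them distinct indices in $\{1,\dots,G\}$.

**Definition 3 (Trap MDP).** The parameters are an odd integer $k$, a probability $\xi$ and an integer $R$. An episode has $R$ *runs* of $T$ *rounds*. Each round holds one state for $k$ steps, and only its last action counts. There is an absorbing dead state, and a final step pays $1$ unless the victim is dead. Every $\mathcal B(s)$ equals $\mathcal S$.

A live state in round $t$ consists of:

- a register $(u,y)\in\mathbb F^m\times\mathbb F$, equal to $(0,0)$ in round $1$;
- a fresh uniform point $u'\in\mathbb F^m$ and fresh uniform bits $b,z$;
- a fresh *trap*, namely a subspace drawn from $\kappa_{t+1}$ and a uniform index in $\{1,\dots,G\}$;
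- possibly an *armed trap*, which is absent in round $1$.

All fresh draws are independent. An action consists of bits $\hat z,x_t$ and either an answer $(\Pi,g)$ or an abstention. The round *passes* if an answer is given and:

1. $\hat z=z$;
2. $\Pi=\Pi_t(u,u')$ and $g(u)=y$, with $g\equiv0$ if $t=1$;
3. $x_t=b$ if $x_t$ is a coin variable;
4. for $t>n$, the values of $g$ on $E_t$ are bits satisfying the clause.

A failed round kills the victim with probability $\xi$. An answer equal to the armed trap kills it with certainty. The next register is $(u',\,g(u')+x_t\chi_t(u'))$, with second entry $0$ if $g(u')$ is undefined. The next round has an armed trap exactly when $\hat z\ne z$, and that trap is the current fresh one.

**Why the Trap Works.** An honest victim answers with the restriction of $X_{t-1}$. To change its recorded assignment, it must submit a false polynomial that is correct at the register's point. Each false polynomial works for few points, so a cheating victim needs many different false answers.

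The attacker exploits this with two lies. The first hides the trap, flips $z$, and shows a point at which the trap is a usable false answer. The second conceals that the trap is armed. A cheater is then about $|\mathbb F|/m$ times more likely to hit the trap than an honest victim. A large field makes this factor outweigh the gap between $p$ and $q$.

## 5 Conclusions

Once a small slack in the attack rate is allowed, the boundary of efficient defense lies at about $\sqrt H$ exposed observations per episode. Below it, shallow lookahead with restarts defends against all four surfaces. Just above it, perceived-state attacks alone defeat every quasi-polynomial method, under the stated complexity assumption. This gives a concrete target for the detection effort that McMahan et al. call for.

Our results concern known finite-horizon models and adversarial attackers. We do not know whether Theorem 1 can be made polynomial, or whether Theorem 3 holds under polynomial-time reductions.

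## A Proofs for Efficient Defense

Throughout, $w$ denotes a victim history ending in an observation, and $v=(w,a)$ one ending in an action. At step $H+1$, every restart plan is zero.

**Proof of Proposition 1.** Describe a strategy of $G_h$ by nonnegative realization weights. The root has weight $1$, and

$$x(w)=\sum_a x(w,a)+\sum_\gamma x(w,\gamma),\qquad x(w,a,o)=x(w,a),$$

where unavailable choices have weight $0$. For $w$ at step $j$, impose

$$
y(w,s)\le\sum_\gamma x(w,\gamma)\gamma(s)+\sum_a\min_{(r,\rho)\in\mathcal U_j(s,a)}\big[x(w,a)r+\langle\rho,z(w,a,\cdot)\rangle\big],
$$

$$
z(w,a,s)\le(1-p)\,y((w,a,s),s)+p\,y((w,a,o),s)\qquad\text{for all }o\in\mathcal B(s).
$$

By (1) and induction from the leaves, $y(w,\cdot)$ is at most $x(w)$ times the guarantee at $w$, and equality is feasible. Duality replaces each minimum by linear constraints. So $C_h$ is the set of feasible root vectors in $[0,1]^{\mathcal S}$, and each restart plan solves a linear program containing $|\mathcal S|$ copies of this system.

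There are $(|\mathcal S||\mathcal A|)^{O(K)}$ histories, and $|\Gamma_j|\le|\mathcal S|^2|\mathcal A|+1$. Rounding prevents coefficient lengths from growing across steps. This gives the running time. By backward induction, each stored vector is guaranteed by its concatenated strategy, even if the attacker is told which vectors are named. The zero vector is guaranteed because rewards are nonnegative. ∎

**Proof of Lemma 1.** Let $\Delta(s)=\gamma_s(s)-\beta_s(s)$, with positive and negative parts $\Delta_\pm$. Let $m_{\boldsymbol\beta}(s)=\min_{o\in\mathcal B(s)}\beta_o(s)$. Pointwise,

$$\Phi_p\boldsymbol\zeta-\Phi_p\boldsymbol\beta=(1-p)\sigma\Delta+p(m_{\boldsymbol\zeta}-m_{\boldsymbol\beta}).$$

Since $0\le\sigma\le\alpha$, we have $m_{\boldsymbol\zeta}\ge m_{\boldsymbol\beta}-\alpha(m_{\boldsymbol\beta}-m_{\boldsymbol\gamma})_+$. Also $m_{\boldsymbol\beta}(s)\le\beta_s(s)=(m_{\boldsymbol\gamma}+D_{\boldsymbol\gamma}-\Delta)(s)$. Hence

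$$(m_{\boldsymbol\beta}-m_{\boldsymbol\gamma})_+\le\min\{D_{\boldsymbol\gamma}+\Delta_-,\,1\}.$$

Use the first bound on $f$ and the second on $\lambda$. The left side of (2) is then at least

$$
\begin{aligned}
&\alpha\langle f,(1-p)\Delta_+-(1-2p)\Delta_-\rangle-\alpha p\langle f,D_{\boldsymbol\gamma}+\Delta_-\rangle-\alpha p|\lambda|\\
&\qquad=\alpha\langle f,(1-p)\Delta-pD_{\boldsymbol\gamma}\rangle-\alpha p|\lambda|.
\end{aligned}
$$

Finally, $\Phi_p\boldsymbol\gamma-\Phi_p\boldsymbol\beta=\Delta-pD_{\boldsymbol\gamma}+pD_{\boldsymbol\beta}$ gives

$$(1-p)\Delta-pD_{\boldsymbol\gamma}=(1-p)(\Phi_p\boldsymbol\gamma-\Phi_p\boldsymbol\beta)-p^2D_{\boldsymbol\gamma}-p(1-p)D_{\boldsymbol\beta}.$$

Now (2) follows from $D_{\boldsymbol\gamma}\le1$ and $D_{\boldsymbol\beta}\ge0$. ∎

**Setup for Theorems 1 and 2.** Say that $C_h$ *covers* a vector $u$ if some member of $C_h$ dominates $u$. To prove this, it suffices to establish the following:

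> (∗) For every law $b$ of $s_h$ and every rate-$p$ attack $\nu$, some strategy of $G_h$ earns at least $\langle b,u\rangle$.

Indeed, let the attacker choose $s_h$ secretly, and subtract $u(s_h)$ from the payoff. Restricting the attacker to vertices of its polytopes gives a finite zero-sum game with perfect recall. By (∗), the minimax theorem and Kuhn's theorem, one behavioral strategy earns at least $0$ against every attack. Its guarantee dominates $u$.

Given $b,\nu$ and a policy $\pi$, our victim follows $\pi$ until it stops. Let $\ell_j$ be the probability that it has not stopped at or before step $j$. For $j\ge h+2$ and $v$ ending in $(o_{j-1},a_{j-1})=(o,a)$, define

$$f_v(s)=\Pr[v,\ s_{j-1}=o,\ s_j=s],\qquad \lambda_v(s)=\Pr[v,\ s_{j-1}\ne o,\ s_j=s].$$

Reaching $v$ includes not having stopped earlier. Thus

$$\sum_v|f_v|\le\ell_{j-1},\qquad\sum_v|\lambda_v|\le p\,\ell_{j-2}. \tag{3}$$

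An *attempt of intensity $\alpha$* at step $j$ applies Lemma 1 at each $v$, with $f_v$, $\lambda_v$, $\boldsymbol\gamma=\boldsymbol\gamma^{j,o,a}$ and a specified plan $\boldsymbol\beta$. The victim stops with probability $\sigma(o_j)$ and names $\gamma_{o_j}$. This defines the strategy forward in time. We calculate with unrounded vectors and subtract $\tau$ at the end.

**Proof of Theorem 1.** Set

$$\alpha=\min\Big\{\frac\eta2,\frac{\epsilon}{4p^2H}\Big\},\quad q=\frac p{1-\alpha},\quad\tau=\frac\epsilon{4H},\quad K=2\Big\lceil\frac6\alpha\ln\frac1\tau\Big\rceil .$$

Then $q\le(1+\eta)p$. Let $c_0=2\alpha p^2+2\tau$ and $e_h=(H+1-h)c_0$.

We prove by backward induction that $C_h$ covers $\beta-e_h$ for every rate-$q$ guarantee $\beta$ from step $h$. Since $e_1\le\epsilon$, the objective at step $1$ is then at least $V_q^*-\epsilon$, and Proposition 1 finishes the proof.

The case $h=H+1$ is trivial. Fix $h\le H$, a policy $\pi$ with guarantee $\beta$, and $b,\nu$. Write $\beta^w$ for the rate-$q$ guarantees of its continuations and $\boldsymbol\beta^v$ for the corresponding plans. At every step $j\ge h+2$, make an attempt of intensity $\alpha$ with $\boldsymbol\beta=\boldsymbol\beta^v-e_j$.

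Let $Z_j$ be the victim's payoff if it has stopped by step $j$. Otherwise let $Z_j=\sum_{i=h}^{j-1}r_i+\beta^{w_j}(s_j)-e_j$. Then $\mathbb EZ_h=\langle b,\beta\rangle-e_h$, and (1) gives $\mathbb EZ_{h+1}\ge\mathbb EZ_h+c_0$.

*One attempt.* Fix $j\ge h+2$ and $v$. Let $r_f$ and $r_\lambda$ be the expectations of $r_{j-1}$ restricted to the events $\{v,s_{j-1}=o\}$ and $\{v,s_{j-1}\ne o\}$. Apart from earlier rewards, $v$ contributes at least $r_f+r_\lambda+\langle f_v+\lambda_v,\Phi_p\boldsymbol\zeta\rangle$ to $\mathbb EZ_j$.

Put $\theta=\alpha(1-p)$. We have $\Phi_p\boldsymbol\beta=\Phi_q\boldsymbol\beta+(q-p)D_{\boldsymbol\beta}$ and $(1-\theta)(q-p)\ge\alpha p$. By (2), the contribution is therefore at least

$$
\begin{aligned}
&\big[r_\lambda+\langle\lambda_v,\Phi_q\boldsymbol\beta\rangle\big]
+(1-\theta)\big[r_f+\langle f_v,\Phi_q\boldsymbol\beta\rangle\big]\\
&\qquad+\theta\big[r_f+\langle f_v,\Phi_p\boldsymbol\gamma\rangle\big]-\alpha p^2|f_v|-\alpha p|\lambda_v|.
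\end{aligned}
$$

By the definition of $\Psi$, the three brackets are at least

$$\sum_{s\ne o}\Pr[v,s_{j-1}=s]\,\Psi^q_{j-1,s,a}(\boldsymbol\beta),\qquad |f_v|\,\Psi^q_{j-1,o,a}(\boldsymbol\beta),\qquad |f_v|\,\Psi^p_{j-1,o,a}(\boldsymbol\gamma).$$

By induction, $C_j$ covers every vector of $\boldsymbol\beta$. Optimality of the restart plan thus gives

$$\Psi^p_{j-1,o,a}(\boldsymbol\gamma)\ge\Psi^p_{j-1,o,a}(\boldsymbol\beta)\ge\Psi^q_{j-1,o,a}(\boldsymbol\beta).$$

Sum over $v$, and use (1), (3) and $e_{j-1}=e_j+c_0$. This yields

$$\mathbb EZ_j\ge\mathbb EZ_{j-1}+c_0\ell_{j-1}-\alpha p^2(\ell_{j-1}+\ell_{j-2}).$$

For $J=\min\{h+K,H+1\}$, it follows that

$$\mathbb EZ_J\ge\mathbb EZ_h+(c_0-2\alpha p^2)\sum_{j=h}^{J-1}\ell_j\ge\langle b,\beta\rangle-e_h+2\tau. \tag{4}$$

*Termination.* Counting only unexposed steps, the probability of stopping at $j\ge h+2$ is at least $\alpha(1-2p)\sum_v|f_v|$. Moreover, $\sum_v|f_v|\ge(1-p)(1-\alpha)\ell_{j-2}$. Since $p\le1/4$ and $\alpha\le1/2$, we get $\ell_j\le(1-\alpha/6)\ell_{j-2}$.

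A victim still playing at $J$ names $0$. This costs nothing if $J=H+1$, and at most $\ell_{h+K}\le\tau$ otherwise. Rounding costs another $\tau$. So (4) proves (∗) for $\beta-e_h$. ∎

**Proof of Theorem 2.** Set

$$L=\lceil1/\eta\rceil,\quad q=(1+1/L)p,\quad M=\Big\lceil4L+\frac{80Lp^2H}\epsilon\Big\rceil,\quad K=M+3L,\quad\tau=\frac\epsilon{2H}.$$

An *$n$-guarantee* is a guarantee against rate $p$ at steps up to $n$ and rate $q$ afterwards. It is nondecreasing in $n$. Let $I_i=\{iM+1,\dots,iM+3L\}$, and let $i^*$ be the least $i\ge0$ with $(i+1)M+3L>H$. Put $e_i=(i^*-i)(40Lp^2+\tau)$. Since $i^*\le H/M$, we have $e_0\le\epsilon$.

We claim that for $i\le i^*$ and $h\in I_i$ with $h\le H$, the set $C_h$ covers $\beta-e_i$ for every $(iM+3L)$-guarantee $\beta$ from step $h$. The case $i=0$, $h=1$ proves the theorem as before.

For $i=i^*$, the game $G_h$ reaches the horizon and contains every policy, so the claim holds. Let $i<i^*$ and $n=(i+1)M$. Fix $h\in I_i$, a policy $\pi$ with guarantee $\beta$, and $b,\nu$. Now let $\beta^w$ and $\boldsymbol\beta^v$ denote the $(n+3L)$-guarantees of its continuations. When $\pi$ plays against $\nu$ without stopping, define

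$$Y_j=\sum_{t=h}^{j-1}r_t+\beta^{w_j}(s_j),\qquad d_j=\mathbb E\,D_{\boldsymbol\beta^{v_j}}(s_j),$$

where $v_j$ is the victim's history just before $o_j$.

*Finding three cheap steps.* Consider a second attack that follows $\nu$ through $o_n$. Afterwards it has rate $q$ and, whenever exposed, shows an $o$ minimizing $\beta^{v_j}_o(s_j)$. Against this attack, $\pi$ earns at least $\langle b,\beta\rangle$, since its $n$-guarantee dominates $\beta$.

By (1), the expected increment of $Y$ under this attack is $-(q-p)d'_j$ for $j\in I_{i+1}$ and zero afterwards, where $d'_j$ is the analogue of $d_j$. Couple the two attacks so that every rate-$p$ exposure is a rate-$q$ exposure. The attacker has no other moves, so the trajectories agree until the first exposure in $I_{i+1}$. Hence $d'_j\ge d_j-3Lq$. Using $q\le2p$, we obtain

$$\mathbb EY_n\ge\langle b,\beta\rangle+\frac pL\sum_{j\in I_{i+1}}d_j-18Lp^2 .$$

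Split $I_{i+1}$ into $L$ consecutive triples, and let $\{t,t+1,t+2\}$ have the least sum of $d_j$. Under $\nu$, the expectation of $Y$ is nondecreasing, so

$$\mathbb EY_{t-1}\ge\langle b,\beta\rangle+p(d_t+d_{t+1}+d_{t+2})-18Lp^2. \tag{5}$$

*Switching.* Make attempts of intensity $1$ at these three steps only, with $\boldsymbol\beta=\boldsymbol\beta^v-e_{i+1}$. This is allowed because $h+2\le t$ and $t+2\le h+K$. Define $Z_j$ as before, with the constant shift $e_{i+1}$, so that $Z_{t-1}=Y_{t-1}-e_{i+1}$.

Here $f_v$ is a multiple of the unique transition law at $(o,a)$. Induction and optimality of $\boldsymbol\gamma$ therefore make the first term on the right of (2) nonnegative. By (1)–(3), the attempt at step $j$ lowers $\mathbb EZ$ by at most $pd_j+2p^2$. Moreover,

$$
\ell_j\le p\ell_{j-1}+\sum_v\langle f_v+\lambda_v,1-\sigma\rangle
\le p\ell_{j-1}+p\ell_{j-2}+\frac p{1-p}\ell_{j-1}\le4p\,\ell_{j-2}.
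$$

Thus $\ell_{t+2}\le16p^2$. A victim still playing at step $t+2$ names $0$. By (5), the expected payoff after rounding is at least

$$\langle b,\beta\rangle-e_{i+1}-(18L+6+16)p^2-\tau\ge\langle b,\beta\rangle-e_i .$$

This proves (∗) and the claim. ∎

**Proof of Proposition 2.** Fix a policy and an attack rule, and change only the exposure rate to $q=(1+\eta)p$. The relative entropy between the two exposure sequences is at most $H(q-p)^2/(p(1-p))\le\frac43\eta^2pH$. By Pinsker's inequality, the expected reward changes by at most $\eta\sqrt{pH}$. Minimizing over attacks and maximizing over policies preserves this bound.

For the approximation scheme, take $\eta=\epsilon/(1+\sqrt{pH})$. If $p>1/4$ and $pH=O(1)$, then $H$ is bounded and full lookahead is polynomial. ∎

## B Proofs for Limits of Defense

**Proof of Theorem 3.** Let $p_0=p^k$ be the probability that all steps of a round are exposed at rate $p$. Let $p_1$ be the probability that a majority are exposed at rate $q$. We will choose parameters with $|\mathbb F|\ge5$ and

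$$p_1\le\frac1{5000\,T^2},\qquad|\mathbb F|\ge40000\,mT^2(p_1/p_0)^2. \tag{6}$$

Use the Trap MDP with

$$\delta=\frac{p_0^2|\mathbb F|}{16mTG},\qquad\xi=4\delta\le1,\qquad R=\lceil5/\delta\rceil\le6/\delta .$$

**Yes instances.** The victim decodes each round's state by majority vote, using a default live state if no live state has a majority. It echoes the decoded $z$. It sets coin variables to the decoded $b$, and prover variables by a winning strategy. It answers with $X_{t-1}$ restricted to $\Pi_t(u,u')$, using the decoded points and its own earlier bits in this run. If that answer equals the decoded armed trap, it abstains.

Call a round *spoiled* if a majority of its steps are exposed. A live victim decodes every unspoiled round correctly. In a run with no spoiled round, no trap is armed and every round passes. So failed rounds kill the victim with probability at most $Tp_1\cdot T\xi$ per run.

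Death by trap in round $t$ requires round $t-1$ to be spoiled, since otherwise the echo is correct. It also requires round $t$ to be spoiled, since otherwise the victim avoids the trap. Finally, the trap drawn in round $t-1$ must name a restriction of one of the two *candidates*

$$X_{t-2}\quad\text{and}\quad X_{t-2}+\chi_{t-1}.$$

The candidates are fixed before that trap is drawn. So the last event has probability at most $2/G$, independently of the exposures in the two rounds. Summing over runs, the total probability of death is at most

$$\frac6\delta\Big(T^2p_1\xi+\frac{2Tp_1^2}G\Big)=24T^2p_1+\frac{192\,mT^2(p_1/p_0)^2}{|\mathbb F|}\le0.01 .$$

Thus $V_q^*\ge0.99$.

**An algebraic bound.** Fix $t\ge2$ and the two candidates. For an answer $\omega=(\Pi,g)$ with $\kappa_t(\Pi)>0$, let $W_\omega$ be the set of points of $\Pi$ at which $g$ agrees with some candidate whose restriction to $\Pi$ differs from $g$. By the Schwartz–Zippel lemma, $|W_\omega|\le2m|\Pi|/|\mathbb F|$.

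Conditioned on $\Pi_t(u,u')=\Pi$, independent uniform points $(u,u')$ become uniform over the pairs in $\Pi^2$ that span $\Pi$ together with $E_t$. These pairs form a fraction at least $(1-|\mathbb F|^{-1})(1-|\mathbb F|^{-2})\ge1/2$ of $\Pi^2$. Therefore

$$\psi(\omega):=\Pr[u\in W_\omega\mid\Pi_t(u,u')=\Pi]\le\frac{4m}{|\mathbb F|}. \tag{7}$$

**The attack.** In each run, the attacker does nothing with probability $1/2$. Otherwise it picks $t$ uniformly from $\{2,\dots,T\}$ and waits for round $t-1$. It knows the candidates from the victim's actions, and it sees that round's true fresh trap.

If the trap names an answer $\omega=(\Pi,g)$ with $\psi(\omega)>0$, the attacker samples uniform $(u_*,u'_*)$ conditioned on $\Pi_t(u_*,u'_*)=\Pi$ and $u_*\in W_\omega$. At each exposed step it then shows the following state.

- In round $t-1$, it shows the true state with the fresh point replaced by $u_*$, the bit $z$ flipped, and the fresh trap replaced by an independent copy.
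- In round $t$, it shows the live successor of the state it showed before, under the victim's action. The fresh point is $u'_*$, and the other fresh entries are drawn independently.

Each false state is sampled once and held for its round. The attack does not depend on the victim's policy and runs in time polynomial in $N$.

**No instances.** Fix any policy, and condition on any history in which the victim starts a run alive. First consider this run without attack. Call round $t$ *truthful* if its answer is a restriction of $X_{t-1}$. Let $\mathcal F$ be the event that some round fails. Let $\mathcal E_t$ be the event that rounds $1,\dots,t$ pass and $t$ is the first untruthful round. A passing first round is truthful.

If all rounds pass truthfully, the victim's bits respect the coins and satisfy the formula. A prover can simulate the victim, so this has probability at most $1/2$. Hence

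$$\Pr[\mathcal F]+\sum_{t=2}^T\Pr[\mathcal E_t]\ge\frac12. \tag{8}$$

The victim is alive until its first failed round. So an unattacked run kills it with probability at least $\xi\Pr[\mathcal F]$.

Now fix $t\ge2$ and a history $\mathfrak h$ in which rounds $1,\dots,t-2$ passed truthfully. Let $\theta_\omega(u,u')$ be the unattacked probability that round $t-1$ passes and round $t$ has answer $\omega$, given $\mathfrak h$ and fresh points $u,u'$ in these two rounds. Let $\bar\theta(\omega)$ be its mean conditioned on $\Pi_t(u,u')=\Pi$ and $u\in W_\omega$, with $\bar\theta(\omega)=0$ if $\psi(\omega)=0$.

On $\mathcal E_t$, the register in round $t$ is $(u,X_{t-1}(u))$. The answer $\omega$ passes the register check but is not a restriction of the candidate $X_{t-1}$. So $u\in W_\omega$, and (7) gives

$$\Pr[\mathcal E_t\mid\mathfrak h]\le\frac{4m}{|\mathbb F|}\sum_\Pi\kappa_t(\Pi)\sum_g\bar\theta(\Pi,g). \tag{9}$$

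Suppose the attacker targets $t$. The true trap is $\omega=(\Pi,g)$ with probability $\kappa_t(\Pi)/G$. Independently, all $2k$ steps of the two rounds are exposed with probability $p_0^2$. In that case the shown states follow the unattacked law with fresh points $u_*,u'_*$, as long as the shown round $t-1$ passes.

So with probability $\bar\theta(\omega)$, the shown round $t-1$ passes and the victim answers $\omega$ in round $t$. It has then echoed the flipped bit, so $\omega$ is armed, and it is dead by the end of round $t$. By (9), targeting $t$ kills it with probability at least

$$\frac{p_0^2|\mathbb F|}{4mG}\Pr[\mathcal E_t]=T\xi\Pr[\mathcal E_t].$$

Average over the attacker's choices and apply (8). The run kills the victim with probability at least

$$\frac\xi2\Big(\Pr[\mathcal F]+\sum_{t=2}^T\Pr[\mathcal E_t]\Big)\ge\frac\xi4=\delta .$$

This holds after every live history. Therefore every policy survives this one attack with probability at most $(1-\delta)^R\le e^{-5}<0.01$.

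**Parameters.** We may assume $T$ is large. Take the least prime field satisfying our conditions. Then $|\mathcal S|,|\mathcal A|\le|\mathbb F|^{O(m^4)}$ and $H=RTk+1$. Fix an integer $a$ with $a>(1-c)(a+5)$.

For (a), take $k=1$, $p=2^{-m^{a+5}}$ and $q=2^{m^a}p$. Then (6) holds with $\log|\mathbb F|=O(m^a)$, and $1\le p^2H\le2^{O(m^{a+4})}$. Hence $q=H^{-1/2+o(1)}$ and $\log N=O(m^{a+5})$. In particular, $q/p\ge2^{(\log N)^{1-c}}$.

For (b), Hoeffding's inequality gives an odd $k=O(m)$ satisfying the first part of (6). Take $p=2^{-m^a}$. Then $\log|\mathbb F|=O(m^{a+1})$ and $\log N=O(m^{a+5})$, so $p\le2^{-(\log N)^{1-c}}$.

In both cases, the instance is written down in time $2^{\operatorname{polylog}T}$.

Finally, suppose an algorithm plays a $(p,q,0.9)$-defense, and simulate it against the attack above. It survives with probability at least $0.09$ on yes instances and at most $0.01$ on no instances. A constant number of simulations decides the source problem with bounded error. ∎
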